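# A Lyapunov exponent for the invelope: the exact decay of dependence in least squares estimation of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invelope $H$ of integrated Brownian motion $+\,t^4$ is the limit process in the estimation of convex functions, and $H''$ is the limit of convex least squares fits $f_c$ on $[-c,c]$. We determine how fast the influence of the boundary disappears. There is a Lyapunov exponent $\gamma\in(0,\infty)$ such that, for deterministic boundary values of at least $(12-o(1))c^2$, almost surely $|f_c(0)-H''(0)|=e^{-(\gamma+o(1))c}$ as $c\to\infty$ through the integers. The knots of $f_c$ never come to rest, and they converge with the doubled exponent $2\gamma$. This answers a question of Groeneboom, Jongbloed and Wellner. No function of the path on $[-c,c]$ attains better exponents. The same constant governs convex regression with $n$ equispaced observations, $N(0,\sigma^2)$ errors and a continuous $f''>0$: for interior points $x<x'$, the derivative of the fit at $x$ with respect to the observation at $x'$ has modulus $\exp\{-(\gamma+o_p(1))n^{1/5}\int_x^{x'}(f''/24\sigma)^{2/5}\}$.

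*Key words and phrases.* Convex regression, cubic spline, integrated Brownian motion, invelope, Lyapunov exponent.

## 1. Introduction

Suppose that we observe

$$y_j=f(j/n)+\sigma\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

with independent standard normal $\varepsilon_j$, and estimate $f$ by least squares under a shape restriction. How strongly does the fit at one point depend on the observations elsewhere?

For monotone $f$ the answer is simple. The fit is an average over a block, and small changes outside the block have no effect. The limit problem behaves in the same way. If $W$ is two-sided Brownian motion, the monotone fit computed from $W(t)+t^2$ on $[-c,c]$ coincides on a bounded interval with the slope of the greatest convex minorant, once $c$ is large.

For convex $f$ the limit is described by the invelope $H$ of $Y(t)=\int_0^tW+t^4$, introduced in Groeneboom, Jongbloed and Wellner (2001a), which we cite as GJW. Let $f_c$ minimize

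$$\tfrac12\int_{-c}^c\phi(t)^2\,dt-\int_{-c}^c\phi(t)\,dY'(t)\tag{1.2}$$

over convex $\phi$ with prescribed boundary values within a bounded distance of $12c^2$. Corollary 4 of GJW says that $f_c\to H''$. This is how the invelope is constructed, and how it is simulated.

That convergence comes from compactness and uniqueness, and it has no rate. A direct comparison of two solutions is hard because their knots differ, which is one of the points where, according to GJW, the earlier argument of Wang (1994) breaks down. The third open problem of GJW asks whether the knots of $f_c$ in a bounded interval stay fixed from some $c$ on. They suggest that the answer is no.

The invelope has since appeared in many limit theorems; see Groeneboom, Jongbloed and Wellner (2001b), Balabdaoui, Rufibach and Wellner (2009), and the survey by Guntuboyina and Sen (2018). Variants for flatter functions are treated in Chen and Wellner (2016) and Ghosal and Sen (2017), and tail bounds in Deng, Han and Sen (2020). Feng et al. (2022) point out that a convex fit cannot be split at a knot as a monotone fit can. We know of no published rate for $f_c$.

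We find the exact rate. Let $\cdots<\tau_0\le0<\tau_1<\cdots$ be the points where $H$ touches $Y$, and put $\ell_i=\tau_{i+1}-\tau_i$. GJW pose their question under the assumption that these points are isolated. We do not assume this; section 3 proves the quantitative version that we need. The recursion

$$w_i=2+\frac{\ell_{i-1}}{\ell_i}\Bigl(2-\frac1{w_{i-1}}\Bigr),\qquad i\in\mathbb Z,\tag{1.3}$$

has a unique solution with all $w_i\ge2$. It describes the growth from knot to knot of a cubic spline that vanishes at every $\tau_i$. Define

$$\Lambda(a,b)=\sum_{a<\tau_i\le b}\log w_i,\qquad\gamma=E\Lambda(0,1).\tag{1.4}$$

Theorem 1 shows that, along integer $c$, the functions $f_c$ converge with exponent exactly $\gamma$ and their knots with exponent exactly $2\gamma$. Theorem 2 shows that no other use of the data on $[-c,c]$ does better. So $\gamma$ belongs to the invelope itself, and not to a method of approximating it. Theorems 3 and 4 show that the same constant describes the estimator for signals with a positive continuous second derivative, in white noise and in the model (1.1).

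The proof has three parts. A convexity identity for the difference of two solutions gives a crude decay that does not need the knots to agree. Conditioning on all but one Gaussian coordinate shows that the points of touch are rarely degenerate. Near a nondegenerate point of touch, a change of size $p$ in the slope moves the knot by only about $p^2$. The linearized problem therefore has fixed knots, and it is solved by (1.3).

Several ingredients have precedents. The growth of cubic splines vanishing at their knots was studied by Birkhoff and de Boor (1964) and de Boor (1976). The convexity argument is of the type used for Saint-Venant's principle; see Horgan and Knowles (1983). Conditioning on all but one coordinate is a standard way to exclude ties, as in Lemma 2.6 of Kim and Pollard (1990). Meyer and Woodroofe (2000) related the number of knots to the derivative of the projection. The displacement $p^2$ is suggested by the work of Sinai (1992) and Bertoin (1998) on integrated Brownian motion with a parabolic drift.

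## 2. The Gaussian problem: results and comparison of solutions

Fix $0<a_0\le a_1$ and $\beta\in[1/3,1/2)$. The letter $C$ denotes positive constants, depending only on these numbers, that may change from line to line. Let

$$V(t)=\int_0^tW(s)\,ds,\qquad Y=V+g,\qquad g\in C^4(\mathbb R),\quad a_0\le g^{(4)}\le a_1.$$

The canonical case is $g(t)=t^4$.

A *local invelope* of $Y$ on an interval is a $C^2$ function $G\ge Y$ such that $G''$ is convex and the measure $\mu_G=dG'''$ vanishes on $\{G>Y\}$. The components of $\{G>Y\}$ are its *spans*, and the points of the support of $\mu_G$ are its *knots*. A *point of touch* is a point where $G=Y$ and $G'=Y'$. Every interior point with $G=Y$ is one. An *invelope* is a local invelope on $\mathbb R$.

A *solution on $[a,b]$ with boundary values $k_1,k_2$* is a local invelope on $[a,b]$ that equals $Y$ at $a$ and $b$ and has $G''(a)=k_1$, $G''(b)=k_2$. By Lemmas 1 and 2 of GJW, for fixed $a,b,k_1,k_2$ there is almost surely exactly one, and $G''$ is the constrained least squares fit on $[a,b]$. This extends from the canonical case to every $g$ by the Cameron–Martin theorem.

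We write $H$ for the invelope, $T$ for its set of points of touch, and $\tau(t)$ for the first point of $T$ after $t$.

**Theorem 1.** *Let $g(t)=t^4$. Then $T$ is almost surely locally finite, its intensity $\rho$ is finite and positive, and*
$$\rho\log(2+\sqrt3)\le\gamma<\infty .$$
*Let $\kappa(c)=o(c^2)$ be nonnegative.*

*(i) Almost surely, for every bounded interval $I$,*
$$\limsup_{c\to\infty}\frac1c\log\sup_G\sup_{t\in I}|G''(t)-H''(t)|\le-\gamma,$$
*where $G$ ranges over all solutions on $[-c,c]$ with boundary values at least $12c^2-\kappa(c)$.*

*(ii) Let $H_n$, $n\in\mathbb N$, be the solution on $[-n,n]$ with deterministic boundary values at least $12n^2-\kappa(n)$. For each fixed $t$, almost surely,*
$$\lim_{n\to\infty}\frac1n\log\bigl|H_n^{(j)}(t)-H^{(j)}(t)\bigr|=-\gamma,\qquad j=2,3.$$

*(iii) Almost surely, the knots of the $H_n$ accumulate only at points of $T$, and each $\tau\in T$ is the limit of knots $\tilde\tau_n$ of $H_n$. Every such sequence satisfies*
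$$\lim_{n\to\infty}\frac1n\log|\tilde\tau_n-\tau|=-2\gamma .$$

In particular $\tilde\tau_n\ne\tau$ for all large $n$. The knots therefore keep changing in every open interval that meets $T$.

**Theorem 2.** *Let $g(t)=t^4$, fix $t$, and let $\xi_n$ be any random variables measurable with respect to $\{W(s):s\le n\}$. Almost surely,*
$$\liminf_{n\to\infty}\frac1n\log|\xi_n-H^{(j)}(t)|\ge-\gamma\quad(j=2,3),\qquad\liminf_{n\to\infty}\frac1n\log|\xi_n-\tau(t)|\ge-2\gamma.$$

Taking a constant sequence shows that, for every $c$, the conditional law of $H''(0)$ given the path on $(-\infty,c]$ has no atoms. This is in sharp contrast with the monotone case.

The theorems are proved in section 4. We start with a priori bounds. Put

$$R(s)=1+\sup_{t\ne s}\frac{|W(t)-W(s)|}{\max(|t-s|^\beta,|t-s|)},\qquad R_I=\sup_{s\in I}R(s).$$

Fernique's theorem and the stationarity of the increments of $W$ give, for every interval $I$,

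$$P(R_I>x)\le C(1+|I|)e^{-x^2/C}.\tag{2.1}$$

Hence $R(s)=O(\log|s|)$ almost surely as $|s|\to\infty$.

**Lemma 1.** *Let $G$ be a local invelope of $Y$.*

*(i) If $s$ lies in a span whose ends are points of touch, that span has length at most $CR(s)^{1/2}$, and $G(s)-Y(s)\le CR(s)^2$.*

*(ii) Suppose that $I=[s-3,s+3]$ lies between two points of touch. Then $\mu_G[s-1,s+1]$, and the functions $|G'-Y'|$, $|G''-g''|$ and $|G'''-g'''|$ on $[s-1,s+1]$, are at most $CR_I^2$.*

*(iii) If $G$ is a solution on $[a,b]$ with $k_1\ge g''(a)-\kappa$ and $k_2\ge g''(b)-\kappa$, where $\kappa\ge0$, then any span containing $s$ has length at most $C(R(s)+\kappa)^{1/2}$.*

**Proof.** On a span of length $\ell$, $G$ is a cubic. It is determined by its values at the ends and one more datum at each end: the first derivative at a point of touch, or the second derivative at $a$ or $b$. By linearity, $G-Y$ is a sum of three terms.

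The first is the error of this interpolation scheme for $g$. By Rolle's theorem its value at the midpoint is $-\omega\ell^4g^{(4)}(\xi)$ for some $\xi$. Here $\omega$ is $1/384$, $1/192$ or $5/384$, according as there are zero, one or two second derivative data.

The second is the error for $V$, with second derivative data set to zero. Subtracting a tangent line from $V$ shows that its modulus is at most $CR(s)\ell\max(1,\ell)$.

The third is the cubic that carries the differences $k_1-g''(a)$ and $k_2-g''(b)$. It is at most $\kappa\ell^2/8$ at the midpoint, and it is absent in case (i).

Since $G\ge Y$ at the midpoint, $\ell\ge1$ implies $\ell^2\le C(R(s)+\kappa)$. The first term is $O(\ell^4)$ on the whole span, so (i) and (iii) follow.

For (ii), subtract from $G-g$ the tangent line of $V$ at $s$. By (i), the resulting function $u$ is bounded by $CR_I^2$ on $I$. The mean value theorem for second differences gives, in each subinterval of $I$ of length $1/2$, a point where $|u''|\le CR_I^2$. Since $u''(t)+a_1(t-s)^2/2$ is convex, $u''$ and $u'''$ are at most $CR_I^2$ in modulus on $[s-3/2,s+3/2]$. The assertions follow. □

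An invelope has no unbounded span, because $Y$ outgrows every cubic. The next lemma compares two solutions without any reference to their knots.

**Lemma 2.** *Let $\psi$ be smooth with compact support, and let $G$ and $\tilde G$ be local invelopes of $Y$ and $Y+h\psi$. Put*
$$D=\tilde G-G,\qquad F=(D')^2-DD''.$$
*Then $F'=D'D''-DD'''$ and, as measures,*
$$dF'\ge(D'')^2\,dt-h\psi\,d(\mu_{\tilde G}-\mu_G).\tag{2.2}$$
*The function $D$ has a zero in every interval on which $h\psi=0$ and which contains a point of touch of each of $G$ and $\tilde G$.*

*If both are invelopes and $R(s)=O(\log|s|)$, then $F'\ge0$ to the left of the support of $\psi$, $F'\le0$ to the right of it, and*
$$\int_{\mathbb R}(D'')^2\,dt\le h\int\psi\,d(\mu_{\tilde G}-\mu_G).\tag{2.3}$$

**Proof.** Let $Z=G-Y$ and $\tilde Z=\tilde G-Y-h\psi$, so that $D=h\psi+\tilde Z-Z$. Differentiation gives $dF'=(D'')^2dt-D\,d(\mu_{\tilde G}-\mu_G)$. Moreover,
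$$(\tilde Z-Z)\,d(\mu_{\tilde G}-\mu_G)=-Z\,d\mu_{\tilde G}-\tilde Z\,d\mu_G\le0,$$
which proves (2.2). Where $h\psi=0$, we have $D\ge0$ at the points of touch of $G$ and $D\le0$ at those of $\tilde G$. This gives the zeros.

For invelopes, the zeros of $D$ are unbounded in both directions. At these zeros $F(t)=D'(t)^2=o(|t|)$, by Lemma 1(ii). Since $F$ is convex on each side of the support of $\psi$, it is nondecreasing on the left and nonincreasing on the right. Integrating (2.2) gives (2.3). □

If the right side of (2.3) vanishes, then $D$ is affine with infinitely many zeros, so $D=0$. In particular the invelope is unique.

It also exists almost surely for every $g$. By Lemma 1, the solutions on $[-n,n]$ with boundary values $g''(\pm n)$ are relatively compact in $C^2$ on compacta. Along a convergent subsequence the measures $\mu_G$ converge vaguely, so the limit is an invelope. By uniqueness the whole sequence converges, and $H$ is measurable. From now on we consider only paths for which $R(s)=O(\log|s|)$ and $H$ exists.

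Adding a cubic to $Y$ adds the same cubic to $H$. In the canonical case, $H-Y$ and $T$ are therefore stationary, and they are ergodic because the increments of $W$ are.

## 3. Nondegeneracy of the points of touch

Write $Z=H-Y$ and $\mu=\mu_H$. Let $A$ be a closed dyadic interval of length $\delta\le1/8$, and put

$$l=\log(1/\delta),\qquad B_A=\{t:\delta\le\operatorname{dist}(t,A)\le4\delta\}.$$

Let $\psi_A$ be a translated and dilated copy of a fixed smooth function with values in $[0,1]$. It is to equal $1$ within distance $\delta/4$ of $A$, and to vanish beyond distance $\delta/2$. Put $m_A=\int\psi_A\,d\mu$. We decompose

$$W=W_0+U\psi_A',\qquad U=\frac{\int\psi_A''\,dW}{\int(\psi_A'')^2\,dt}.\tag{3.1}$$

The variable $U$ is centered normal, is independent of $W_0$, and has standard deviation $s_\delta=\delta^{3/2}/C$. Only the increments of the path matter for $Z$ and $\mu$, so it is harmless that $W_0(0)$ need not vanish.

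**Lemma 3.** *For $\epsilon\ge0$,*
$$P\Bigl(T\cap A\ne\emptyset,\ \min_{B_A}Z\le\epsilon\Bigr)\le Cl\delta^{-3/2}\bigl\{\epsilon P(m_A>0)+l\delta^2Em_A\bigr\}+C\delta^{10},\tag{3.2}$$
$$P\Bigl(m_A=0,\ \min_AZ\le\epsilon\Bigr)\le C\epsilon\delta^{-3/2},\tag{3.3}$$
$$P(T\cap A\ne\emptyset,\ m_A\le\epsilon)\le C\epsilon l^3\delta^{-3/2}+C\delta^{10}.\tag{3.4}$$

**Proof.** Condition on $W_0$. Let $H^u$, $Z^u$ and $m(u)$ belong to the path $W_0+u\psi_A'$; they are defined for almost every $u$. For $u<u'$ put $h=u'-u$ and $D=H^{u'}-H^u$. By (2.3),

$$\int(D'')^2\,dt\le h\{m(u')-m(u)\}.\tag{3.5}$$

So $m$ is nondecreasing, and $m(u)=m(u')$ implies $D=0$.

If $u$ and $u'$ both belong to the event in (3.3), then $D=0$ and $Z^u=Z^{u'}+h$ on $A$. Thus $h\le\epsilon$. The density of $U$ is at most $C\delta^{-3/2}$, and (3.3) follows.

Let $J$ be the set of points within distance $1$ of $A$. Let $\Gamma$ be the event that $|U|\le s_\delta l$ and that $T$ meets both intervals of length $l$ adjacent to $J$. By Lemma 1(i) and (2.1), $P(\Gamma^c)\le C\delta^{10}$. If $u,u'\in\Gamma$, then $D$ has a zero in each of these two intervals. Hence

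$$\sup_J(D')^2\le Cl\int(D'')^2\,dt,\qquad\sup_JD^2\le Cl^3\int(D'')^2\,dt.\tag{3.6}$$

Also, if $H^u$ has a point of touch $a\in A$, then

$$D(a)=h+Z^{u'}(a)\ge h.\tag{3.7}$$

If $u,u'\in\Gamma$ both belong to the event in (3.4), then (3.5)–(3.7) give $h^2\le Cl^3h\epsilon$. This proves (3.4).

Now let $\mathcal U$ be the set of $u\in\Gamma$ that belong to the event in (3.2), and let $u<u'$ be in $\mathcal U$. There is $b\in B_A$ with $Z^{u'}(b)\le\epsilon$, and so $D(b)\le\epsilon$. Since $|a-b|\le5\delta$, (3.5)–(3.7) give
$$(h-\epsilon)_+^2\le Cl\delta^2h\,m(u').$$
Thus $h\le2\epsilon+Cl\delta^2m(u')$. Moreover, if $v$ exceeds some element of $\mathcal U$, then $m(v)>0$, by (3.5) and (3.7). The Lebesgue measure of $\mathcal U\cap(-\infty,v)$ is therefore at most

$$2\epsilon1_{\{m(v)>0\}}+Cl\delta^2m(v).$$

For $|u|\le s_\delta l$, the density of $U$ at $u$ is at most $Cls_\delta^{-1}P(U>u)$. Consequently
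$$P(U\in\mathcal U\mid W_0)\le Cls_\delta^{-1}\,E\bigl\{|\mathcal U\cap(-\infty,U)|\bigm|W_0\bigr\},$$
and (3.2) follows. □

For a unit interval $I$, let $\nu_\delta(I)$ count the $A$ of length $\delta$ that meet $I$ and for which $T$ meets both $A$ and $B_A$. By Lemma 1(ii), the sum of $Em_A$ over the $A$ meeting $I$ is at most $C$. So (3.2) with $\epsilon=0$ gives

$$E\nu_\delta(I)\le C\delta^{1/3}.\tag{3.8}$$

Two points of touch at a distance between $2\delta$ and $4\delta$, one of them in $I$, force $\nu_\delta(I)\ge1$. By the Borel–Cantelli lemma, $T$ is locally finite. Furthermore,

$$\#\{i:\tau_i\in I,\ 2\delta\le\ell_i<4\delta\}\le\nu_\delta(I).\tag{3.9}$$

Summing over $\delta$ gives $E\#(T\cap I)\le C$.

For a large integer $N$, write $L=\log N$ from now on.

**Lemma 4.** *There are a dyadic number $\delta_0\in[N^{-C},1/8]$ and an event $E_N$, with $P(E_N^c)\le CN^{-2}$, on which $R_{[-2N,2N]}\le L$ and*
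$$4\delta_0<\ell_i<L,\qquad\mu\{\tau_i\}\ge N^{-C},\qquad Z(t)\ge N^{-C}\operatorname{dist}(t,T)^{2-\beta}\tag{3.10}$$
*whenever $|\tau_i|\le3N/2$ and $|t|\le3N/2$.*

**Proof.** The bound on $R$ comes from (2.1), and it gives $\ell_i\le C\sqrt L<L$.

Put $\eta=(1/2-\beta)/2$. The sum of $P(m_A>0)$ over the $A$ meeting a unit interval is at most $C$, because the expected number of points of touch near that interval is. Take $\epsilon=\delta^{2-\beta}$ in (3.2). The sum of the resulting bounds over these $A$ is at most $C\delta^\eta$.

Let $\delta_0$ be the largest dyadic number below $N^{-3/\eta}$, and sum over $\delta\le\delta_0$ and over the unit intervals in $[-2N,2N]$. Outside an event of probability $CN^{-2}$ we get
$$Z(t)\ge(|t-\tau|/4)^{2-\beta}\qquad\text{for }\tau\in T\cap[-2N,2N],\quad|t-\tau|\le4\delta_0.$$
In particular $\ell_i>4\delta_0$.

Finally apply (3.3) and (3.4) to all $A$ of length $\delta_0$ in $[-2N,2N]$, with $\epsilon$ a sufficiently large negative power of $N$. If $\operatorname{dist}(t,T)\ge2\delta_0$ and $t\in A$, then $m_A=0$, so (3.3) bounds $Z(t)$ from below. If $\tau_i\in A$, then $m_A=\mu\{\tau_i\}$, so (3.4) bounds this mass from below. □

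In particular, almost surely every point of touch of $H$ is a knot.

## 4. The spline relation and the proofs of Theorems 1 and 2

Consider a cubic that vanishes at $\tau_i$ and $\tau_{i+1}$. If the column vector of its first and second derivatives is $v$ at $\tau_i$, it is $-M_iv$ at $\tau_{i+1}$, where

$$M_i=\begin{pmatrix}2&\ell_i/2\\6/\ell_i&2\end{pmatrix},\qquad\det M_i=1.$$

The ratio $r$ of the first to the second derivative is transformed by
$$\Phi_i(r)=\frac{2r+\ell_i/2}{6r/\ell_i+2}.$$
This map sends $[0,\infty]$ onto $[\ell_i/4,\ell_i/3]$, and

$$\frac{d\log\Phi_i(r)}{d\log r}=\frac{r}{12r^2/\ell_i+7r+\ell_i}\le(2+\sqrt3)^{-2}.\tag{4.1}$$

So there is a unique positive sequence with $r_{i+1}=\Phi_i(r_i)$ for all $i$. The numbers $w_i=2+6r_i/\ell_i$ satisfy $r_{i+1}=\ell_i(2-1/w_i)/6$, and they form the unique solution of (1.3) with $w_i\ge2$. We have

$$M_i\binom{r_i}1=w_i\binom{r_{i+1}}1.\tag{4.2}$$

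For $\tau_i\le t<\tau_{i+1}$ put
$$\zeta(t)=1-(1+w_i)(t-\tau_i)/\ell_i .$$
This is the second derivative at $t$ of the cubic above, when $v=(r_i,1)$. The set $T$ and the zero set of $\zeta$ are countable. In the canonical case they are also stationary, so by Fubini's theorem, for each fixed $t$,

$$t\notin T\quad\text{and}\quad\zeta(t)\ne0\qquad\text{almost surely.}\tag{4.3}$$

**Lemma 5.** *(i) The variables $\Lambda(s,s+1)$ are uniformly integrable over $s$ and $g$.*

*(ii) On $E_N$, for $-N\le\tau_i<\tau_j\le N$, every entry of $M_{j-1}\cdots M_i$ and of $M_i\cdots M_{j-1}$ is within a factor $N^C$ of $e^{\Lambda(\tau_i,\tau_j)}$.*

*(iii) In the canonical case $\Lambda(0,t)/t$ and $\Lambda(-t,0)/t$ tend almost surely to $\gamma$ as $t\to\infty$, and $0<\rho\log(2+\sqrt3)\le\gamma<\infty$.*

**Proof.** (i) We have $2\le w_i\le2+2\ell_{i-1}/\ell_i$. In $(s,s+1]$ only the first point of touch can have $\ell_{i-1}>1$. By Lemma 1(i) and (3.9),
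$$\Lambda(s,s+1)\le C+C\log R(s)+C\sum_\delta\log(1/\delta)\,\nu_\delta([s,s+1]).$$
Each $\nu_\delta$ is at most $C/\delta$, and the tail of the series is uniformly small in $L^1$ by (3.8).

(ii) On $E_N$, the numbers $r_k$, $w_k$ and the entries of $M_k$ lie between $N^{-C}$ and $N^C$. Looking at the first and last factors, we see that the entries of $M_{j-1}\cdots M_i$ are within a factor $N^C$ of one another. Their size is then given by (4.2). The inverse of $M_k$ is obtained by changing the signs off the diagonal. Hence the reversed product has the same entries, with the two diagonal ones interchanged.

(iii) The limits follow from (i) and the ergodic theorem. By (4.2),
$$w_i^2r_{i+1}=12r_i^2/\ell_i+7r_i+\ell_i\ge(2+\sqrt3)^2r_i.$$
Sum the logarithms over $0<\tau_i\le N$ and divide by $N$. The terms $\log r_i$ telescope and are $O(\log N)$ on $E_N$, which gives the lower bound. Finally, $\rho>0$ because $T$ is stationary and not empty. □

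We next show that small differences of solutions obey the spline relation, although the knots move. Below, $K$ is a constant that is large compared with the constants $C$, which do not depend on it, and $N$ is large in terms of $K$.

**Lemma 6.** *Assume $E_N$. Let either $h=0$, or $0<h\le N^{-K}$ and $\psi=\psi_A$ for an interval $A$ of length $\delta_0$ that meets $T$. Let $G$ be a local invelope of $Y+h\psi$ on $J\subset[-N,N]$. Put $D=G-H$, and suppose that on $J$*
$$|D|+|D'|\le N^{-K},\qquad|D''|+|D'''|\le N,\qquad\mu_G(J)\le N^2.\tag{4.4}$$
*Write $v_i=(p_i,q_i)=(D'(\tau_i),D''(\tau_i))$ and $e_i=h\psi(\tau_i)$. The following holds for the points of $T$ that lie in $J$ at distance at least $1$ from its ends.*

*(i) All points of touch of $G$ are within $N^{-K/3}$ of $T$, and $G$ has a knot within this distance of $\tau_i$. Every point of touch $\tilde\tau$ of $G$ within this distance of $\tau_i$ satisfies*
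$$N^{-C}|p_i|^{1/\beta}\le|\tilde\tau-\tau_i|\le N^C|p_i|^{1/(1-\beta)}.\tag{4.5}$$
*Moreover $0\le D(\tau_i)-e_i\le N^C|p_i|^{5/2}$.*

*(ii) With an error of at most $N^{C-K/2}(|p_i|+|p_{i+1}|)$,*
$$v_{i+1}=-M_iv_i+(e_{i+1}-e_i)\binom{3/\ell_i}{6/\ell_i^2}.\tag{4.6}$$
*With the same error, $D''$ is linear on $[\tau_i,\tau_{i+1}]$, and $D'''(t)=(q_{i+1}-q_i)/\ell_i$ at the points $t$ of this interval with $\operatorname{dist}(t,T)\ge1/N$.*

**Proof.** At a point of touch $\tilde\tau$ of $G$ we have $Z(\tilde\tau)=h\psi(\tilde\tau)-D(\tilde\tau)\le2N^{-K}$. By (3.10), $\tilde\tau$ is within $N^{-K/3}$ of some $\tau_i$. Note that $h\psi$ is constant, equal to $e_i$, within $\delta_0/4$ of $\tau_i$.

Suppose that $G$ has no knot near $\tau_i$. Then the central fourth difference of $D$ at $\tau_i$, with step $x=\delta_0/10$, equals $-\frac23\mu\{\tau_i\}x^3$. This contradicts (3.10) and (4.4).

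Put $d=|\tilde\tau-\tau_i|$. We have $D(\tau_i)\ge e_i$, because $G\ge Y+h\psi$. Therefore
$$N^{-C}d^{2-\beta}+\{D(\tau_i)-e_i\}\le D(\tau_i)-D(\tilde\tau)\le|p_i|d+Nd^2.$$
Since $d\le N^{-K/3}$, the term $Nd^2$ is at most half of the first term on the left. This proves the upper bound in (4.5). As $1/(1-\beta)\ge3/2$, it also proves the bound on $D(\tau_i)-e_i$.

Next, $D'(\tilde\tau)=-Z'(\tilde\tau)$ and $Z'(\tau_i)=0$, where $Z'=(H-g)'-W$. Lemma 1(ii) and the bound on $R$ give $|p_i|\le3Nd^\beta$. This is the lower bound in (4.5).

In the open span $(\tau_i,\tau_{i+1})$ the measure $dD'''$ equals $\mu_G$. By (i), it is carried by the points within
$$d^*=N^C(|p_i|^{3/2}+|p_{i+1}|^{3/2})$$
of the ends. So $D$ differs from a cubic by at most $N^Cd^*$ in the $C^2$ norm on the span, and it is a cubic on the middle part. By (i) and (3.10) we may take the approximating cubic to have the values $e_i,e_{i+1}$ at the ends, and the derivatives $p_i,q_i$ at $\tau_i$. For this cubic the statements in (ii) are exact. The bound $|p_k|\le N^{-K}$ gives the stated error. □

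If $e_i=e_{i+1}=0$, the error in (4.6) is at most $N^{C-K/2}|v_i|$. It can then be absorbed in the matrix: $v_{i+1}=-\tilde M_iv_i$, where each entry of $\tilde M_i$ is that of $M_i$ multiplied by $1+O(N^{C-K/2})$. There are at most $N^C$ spans in $[-N,N]$, and all entries are positive. So if $e_i=\dots=e_j=0$,

$$v_j=(-1)^{j-i}\tilde Pv_i,\qquad\text{every entry of }\tilde P\text{ within a factor }N^C\text{ of }e^{\Lambda(\tau_i,\tau_j)}.\tag{4.7}$$

By reflection, the same relation leads from $(-p_j,q_j)$ back to $(-p_i,q_i)$.

**Proposition 1** (Upper bound). *Assume $E_N$. Let $G$ be a local invelope of $Y$ on $[a,b]\subset[-N,N]$, with points of touch at $a$ and $b$. Then Lemma 6 applies with $h=0$ and $J=[a+L^3/2,b-L^3/2]$. If $a+2L^3\le t\le b-2L^3$ and $\tau_i\le t<\tau_{i+1}$, then*
$$|v_i|+|v_{i+1}|+|D''(t)|\le N^C\exp\bigl\{-\min\bigl(\Lambda(a+L^3,t),\Lambda(t,b-L^3)\bigr)\bigr\}.$$
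*The same bound holds for $|D'''(t)|$ if $\operatorname{dist}(t,T)\ge1/N$.*

**Proof.** By Lemmas 1 and 2, $D$ has a zero in every subinterval of length $L$. Choose zeros $z_j\in[a+(2j-1)L,a+2jL]$ up to $b-L$, and put $Q_j=\int_{z_j}^{z_{j+1}}(D'')^2dt$. Since $D'$ vanishes between $z_j$ and $z_{j+1}$,
$$F(z_j)=D'(z_j)^2\le\sup_{[z_j,z_{j+1}]}(D')^2\le3LQ_j.$$
Compare $F$ with its chord over $[z_{j-1},z_{j+2}]$, using $dF'\ge(D'')^2dt$. This gives
$$\max\{F(z_{j-1}),F(z_{j+2})\}\ge F(z_j)+LQ_j/9\ge\tfrac{28}{27}F(z_j).$$
All $F(z_j)$ are at most $CL^4$, by Lemma 1(ii). Iterating the inequality shows that $F(z_j)$ and $Q_j$ are at most $Ce^{-L^2/C}$ at distance $L^3/4$ or more from the ends. This proves the first condition in (4.4). The others follow from Lemma 1(ii).

Suppose that $p_iq_i\ge0$. Apply (4.7), with $\tau_j$ the last point of touch before $b-L^3$. No cancellation occurs in $\tilde Pv_i$, so
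$$2N\ge|v_j|\ge N^{-C}e^{\Lambda(t,b-L^3)}|v_i|.$$
If $p_iq_i<0$, use the reflected relation and go to the left instead. This bounds $v_i$, and Lemma 6(ii) gives the remaining bounds. □

For the lower bound we move a single point of touch that lies outside the observed region.

**Proposition 2** (Lower bound). *There is a constant $K'$ with the following property. Let $|t|\le N/4$, $b>0$, $t+2L\le b\le N/2$ and $x\ge0$. Let $\hat\xi$ be measurable with respect to $\{W(s):s\le b\}$, and put*
$$\mathcal E=E_N\cap\bigl\{\operatorname{dist}(t,T)\ge1/N,\ |\zeta(t)|\ge1/N,\ \Lambda(t,b+2L)\le x\bigr\}.$$
*For large $N$, each of the events*
$$\mathcal E\cap\{|\hat\xi-H^{(j)}(t)|\le N^{-K'}e^{-x}\}\quad(j=2,3),\qquad\mathcal E\cap\{|\hat\xi-\tau(t)|\le(N^{-K'}e^{-x})^{1/\beta}\}$$
*has probability at most $N^{-2}$.*

**Proof.** On $E_N$, the set $T$ meets one of the at most $N^C$ dyadic intervals $A$ of length $\delta_0$ that meet $[b+1,b+1+L]$. Fix such an $A$ and use (3.1). The variable $\hat\xi$ is a function of $W_0$. Given $W_0$, let $\mathcal U$ be the set of $u$ for which the path $W_0+u\psi_A'$ belongs to the event in question and has a point of touch in $A$.

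Take $u<u'$ in $\mathcal U$ with $h=u'-u\le N^{-3K}$. Let $H=H^u$ and $G=H^{u'}$, and let $\tau_k$ be the point of touch of $H$ in $A$. By (2.3), $\int(D'')^2dt\le hN$. Each point of $[-N,N]$ has zeros of $D$ within $3L$ on both sides. Together with Lemma 1(ii), this shows that (4.4) holds on $[-N,N]$. We have $e_k=h$, and all other $e_j$ vanish.

*Step 1: the perturbation is transmitted to the left.* Suppose that $|v_{k-1}|\le N^{-C_1}h$, where $C_1$ is large but independent of $K$. By (4.6), both components of $v_k$ lie between $N^{-C}h$ and $N^Ch$. By (4.6) again, both components of $v_{k+1}$ lie between $-N^Ch$ and $-N^{-C}h$. Lemma 6(i) then gives
$$F'(\tau_{k+1}+)=p_{k+1}q_{k+1}-D(\tau_{k+1})D'''(\tau_{k+1}+)\ge N^{-C}h^2-N^Ch^{5/2}>0.$$
This contradicts Lemma 2. Hence $|v_{k-1}|\ge N^{-C}h$. By (4.7), none of the $v_j$ with $\tau_j\ge-N+1$ and $j<k$ vanishes. If $\tau_i\le t<\tau_{i+1}$, then
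$$|v_i|\ge N^{-C}he^{-x}.\tag{4.8}$$

*Step 2: the direction of $v_i$.* Let $\tau_j$ be the first point of touch after $-N+1$. Since $F'(\tau_j+)\ge0$, we have $p_jq_j\ge-N^C|p_j|^{5/2}$. So either $p_jq_j\ge0$ or $|q_j|\le N^{C-K/2}|p_j|$. In both cases the components of $v_{j+1}$ have the same sign, and the positive matrices $\tilde M$ preserve this property up to $\tau_{k-1}$.

At each of these steps the ratio $p/q$ is transformed by $\Phi$, up to a factor $1+O(N^{-K/3})$. There are at least $N/(2L)$ steps before $\tau_i$. By the contraction (4.1),
$$p_i/q_i=r_i\{1+O(N^{-K/3})\},\qquad q_{i+1}/q_i=-w_i\{1+O(N^{-K/3})\}.$$
Lemma 6(ii) now gives $D''(t)=q_i\{\zeta(t)+O(N^{C-K/3})\}$. With (4.8) we obtain
$$\min\{|D''(t)|,\ |D'''(t)|,\ |p_{i+1}|\}\ge N^{-C}he^{-x}.$$
By (4.5), the first points of touch of $H$ and $G$ after $t$ differ by at least $N^{-C}(he^{-x})^{1/\beta}$.

*Step 3: the measure of $\mathcal U$.* The value of $\hat\xi$ is the same for $u$ and $u'$. So Step 2 and the triangle inequality give $h\le N^{C-K'}$. Thus $\mathcal U$ meets every interval of length $N^{-3K}$ in a set of diameter at most $N^{C-K'}$. Summing the maxima of the density of $U$ over a partition into such intervals, we get
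$$P(U\in\mathcal U\mid W_0)\le N^{C-K'}(N^{3K}+s_{\delta_0}^{-1}).$$
Sum over $A$ and choose $K'$ large. □

**Proof of Theorem 2.** Let $\eta>0$. Apply Proposition 2 with $b=n$, $N=4n$ and $x=(\gamma+\eta)n$. By Lemmas 4 and 5 and by (4.3), almost surely $\mathcal E$ holds for all large $n$. The Borel–Cantelli lemma gives the lower bounds $-(\gamma+\eta)$ and $-(\gamma+\eta)/\beta$. Let $\eta\downarrow0$ and $\beta\uparrow1/2$ along sequences. □

**Proof of Theorem 1.** The statements about $T$, $\rho$ and $\gamma$ were proved above. Take $N=\lceil4c\rceil$. Almost surely $E_N$ holds for all large $N$. By Lemma 1(iii), all the solutions in (i) have points of touch within $o(c)$ of both ends, uniformly. Proposition 1 and Lemma 5(iii) therefore prove (i) and the upper bounds in (ii). The lower bounds in (ii) are cases of Theorem 2.

The first sentence of (iii) follows from Lemma 6(i). Let $\tilde\tau_n\to\tau$ be knots of $H_n$. Proposition 1 and (4.5) give
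$$\limsup_{n\to\infty}n^{-1}\log|\tilde\tau_n-\tau|\le-\gamma/(1-\beta).$$

For the reverse inequality, apply Theorem 2 for all rational $t$ at once, with $\xi_n$ the first point of touch of $H_n$ after $t$. For a rational $t$ in the span that ends at $\tau$, we have $\xi_n\to\tau$. Using (4.5) for both $\xi_n$ and $\tilde\tau_n$ gives
$$|\tilde\tau_n-\tau|\ge N^{-C}|\xi_n-\tau|^{(1-\beta)/\beta}.$$
Hence $\liminf n^{-1}\log|\tilde\tau_n-\tau|\ge-2\gamma(1-\beta)/\beta$. Let $\beta\uparrow1/2$. □

## 5. General convex signals

For a $C^2$ function $f$ with $f''>0$, define
$$d_f(u,v)=\int_u^v\bigl(f''(t)/24\bigr)^{2/5}\,dt .$$

We first treat the white noise model $dX=f\,dt+\sigma\,dW$. Let $\hat f_\sigma$ be the second derivative of the invelope of the integral of $X$. Let $\hat f_\sigma^{a,b}$ be the convex least squares fit on $[a,b]$, with deterministic boundary values $k_1\ge f(a)$ and $k_2\ge f(b)$.

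**Theorem 3.** *Let $f\in C^2(\mathbb R)$ and $0<a_0\le f''\le a_1$. Let $a<t<b$ and $d=\min\{d_f(a,t),d_f(t,b)\}$. As $\sigma\to0$,*
$$\sigma^{2/5}\log|\hat f_\sigma^{a,b}(t)-\hat f_\sigma(t)|\to-\gamma d\qquad\text{in probability.}$$
*If $\xi_\sigma$ is any function of the observations on $[a,b]$, then for every $\eta>0$,*
$$P\bigl(\sigma^{2/5}\log|\xi_\sigma-\hat f_\sigma(t)|\ge-\gamma d-\eta\bigr)\to1 .$$

Now let $\hat\theta\in\mathbb R^n$ be the convex least squares estimator in the model (1.1). It is a piecewise linear function of $y$, so it is almost surely differentiable at the data.

**Theorem 4.** *In the model (1.1), let $f\in C^2[0,1]$ and $f''>0$ on $[0,1]$. For $0<x<x'<1$, as $n\to\infty$,*
$$n^{-1/5}\log\left|\frac{\partial\hat\theta_{\lfloor nx\rfloor}}{\partial y_{\lfloor nx'\rfloor}}\right|\to-\gamma\,\sigma^{-2/5}d_f(x,x')\qquad\text{in probability.}$$

Let a superscript $\alpha\in[a_0,a_1]$ refer to the drift $\alpha t^4/24$. All drifts are combined with the same $W$.

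**Lemma 7.** *Let $g_n$ be drifts as in section 2, with $g_n^{(4)}\to\alpha$ uniformly on compacta. Then the corresponding $\tau_i$, $w_i$ and $\zeta(0)$ converge in probability to $\tau_i^\alpha$, $w_i^\alpha$ and $\zeta^\alpha(0)$, and $\Lambda(0,1)$ converges to $\Lambda^\alpha(0,1)$ in $L^1$.*

**Proof.** After subtracting cubics, $g_n\to\alpha t^4/24$ in $C^4$ on compacta. By Lemma 1 the invelopes are relatively compact in $C^2$ on compacta. Every limit is an invelope for the limiting drift, and so it equals $H^\alpha$.

The points of touch can therefore accumulate only at $T^\alpha$. Each point of $T^\alpha$ has positive mass, so it is approached by knots. By (3.8), the probability that two points of touch in a compact set are within $\delta$ of each other tends to zero with $\delta$, uniformly in $n$. Together with (4.3), this proves convergence of the $\tau_i$.

By (4.1), $\log r_i$ is determined by the preceding $m$ spans up to an error that is exponentially small in $m$. So $w_i$, $\zeta(0)$ and $\Lambda(0,1)$ converge in probability. Lemma 5(i) gives convergence in $L^1$. □

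Let $\Lambda_\epsilon$ belong to a drift with $g^{(4)}(s)=f''(\epsilon s)$. Then, as $\epsilon\to0$,

$$\epsilon\Lambda_\epsilon(u/\epsilon,v/\epsilon)\to\gamma\,d_f(u,v)\qquad\text{in }L^1.\tag{5.1}$$

To see this, apply Lemma 7 to shifts of $W$ and pass to subsequences. This shows that
$$E\bigl|\Lambda_\epsilon(j,j+1)-\Lambda^{f''(\epsilon j)}(j,j+1)\bigr|\to0,$$
uniformly for $\epsilon j\in[u,v]$. Lemma 7 also shows that $\alpha\mapsto\Lambda^\alpha(0,1)$ is continuous in $L^1$. So, at the cost of an arbitrarily small error, $f''$ may be replaced by a step function. On each step, (5.1) follows from the mean ergodic theorem and (7.1).

**Proof of Theorem 3.** We may take $t=0$. Put $\epsilon=\sigma^{2/5}$. The scaling (7.2) leads to the setting of section 2, with $g^{(4)}(s)=f''(\epsilon s)$ and the interval $[a/\epsilon,b/\epsilon]$. It changes the differences of the estimators by a power of $\epsilon$ only.

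Take $N=\lceil4\max(|a|,b)/\epsilon\rceil$. Lemma 1(iii) with $\kappa=0$, Proposition 1 and (5.1) give the upper bound.

For the lower bound use Proposition 2, with $b/\epsilon$ in place of $b$ and $x=\{\gamma d_f(0,b)+\eta/2\}/\epsilon$. We have $P(\mathcal E)\to1$, by (5.1), Lemma 7 and (4.3). This gives the lower bound with $d_f(0,b)$ in place of $d$. Reflection gives the one with $d_f(a,0)$. □

**Proof of Theorem 4.** Dividing by $\sigma$, we may assume $\sigma=1$. Put $\epsilon=n^{-1/5}$, $\Delta=n^{-4/5}$ and $t_j=j\Delta$. The rescaled observations can be represented as
$$n^{2/5}y_j=g''(t_j)+\Delta^{-1}\{W(t_j+\Delta/2)-W(t_j-\Delta/2)\},\qquad g^{(4)}(s)=f''(\epsilon s).$$
Let $\theta=n^{2/5}\hat\theta$, and let $\nabla^2$ be the second central difference divided by $\Delta^2$. Define $Y$ and $H$ on $t_0,\dots,t_{n+1}$ by $\nabla^2Y=n^{2/5}y$ and $\nabla^2H=\theta$, with $H=Y$ at $t_0$ and $t_1$. Put $\mu_j=\Delta\nabla^2\theta_j\ge0$.

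The optimality conditions say that $Z=H-Y\ge0$, with equality at the knots of $\theta$ and at $t_0,t_1,t_n,t_{n+1}$. Let $T$ consist of the knots together with $t_1$ and $t_n$. We verify the discrete versions of Lemma 1, (3.8) and Lemma 7, and then compute the derivative.

*Step 1: a priori bounds.* Let $\tau<\tau'$ be consecutive points of $T$, and put $\ell=\tau'-\tau$. On the grid points of $[\tau-\Delta,\tau'+\Delta]$, $H$ is a cubic. Let $\mathcal I$ denote cubic interpolation at $\tau-\Delta,\tau,\tau',\tau'+\Delta$. The Lagrange polynomials of the two outer nodes are nonpositive on $[\tau,\tau']$, so $\mathcal IZ\le0$ there. Hence
$$0\le Z\le\mathcal IY-Y\qquad\text{on }[\tau,\tau'].$$
The fourth divided differences of the deterministic part of $Y$ lie in $[a_0/24,a_1/24]$. The difference quotients of its random part are values of $W$.

So for $s\in[\tau,\tau']$ the right side is at most $C\ell^4+CR(s)\ell\max(1,\ell)$. If $\ell\ge1$, it is at most $-\ell^4/C+CR(s)\ell^2$ at a central grid point. This proves Lemma 1(i). The convexity argument for Lemma 1(ii) then bounds $\theta-g''$, its difference quotients and $\mu$, away from the ends.

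*Step 2: close knots.* Consider intervals $A$ of length $\delta\ge\Delta/4$ that lie in $[u/\epsilon,v/\epsilon]$, for fixed $0<u<v<1$. Replace $Y$ by $Y+h\psi_A$ on the grid, and let $\tilde\theta$ be the new fit. Projection on a convex set is firmly nonexpansive, so summation by parts gives
$$\Delta\sum_j(\tilde\theta_j-\theta_j)^2\le h\Delta\sum_j(\tilde\theta_j-\theta_j)\nabla^2\psi_A(t_j)=h\sum_j\psi_A(t_j)(\tilde\mu_j-\mu_j).$$
This is (3.5).

Let $U$ be the least squares coefficient of the noise vector on $\nabla^2\psi_A$. (If $A$ contains no grid point, there is nothing to prove.) By Jensen's inequality, $\Delta\sum(\nabla^2\psi_A)^2\le\int(\psi_A'')^2$, so $U$ has standard deviation at least $\delta^{3/2}/C$. Relations (3.6) and (3.7) hold for the linear interpolant of $D$, with the sum above in place of $\int(D'')^2$. These are the only inputs to the proof of (3.2) with zero tolerance, so (3.8) holds for these intervals.

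In particular, two adjacent grid points in $[u/\epsilon,v/\epsilon]$ are both knots with probability at most $Cn^{1/5}\Delta^{1/3}\to0$.

*Step 3: the derivative.* Almost surely, $\partial\hat\theta/\partial y$ is the orthogonal projection on the sequences that are linear between the points of $T$; see Meyer and Woodroofe (2000). Number the points of $T$ from $\tau_0=t_1$, and let $\phi_i$ be the corresponding hat functions. Put $m_i=\ell_i/\Delta$.

The Gram matrix $S=(\Delta\sum_j\phi_i(t_j)\phi_k(t_j))$ is tridiagonal. Its diagonal entries are $c_{i-1}+c_i$ and its off-diagonal entries are $b_i$, where
$$c_i=\ell_i(2+m_i^{-2})/6,\qquad b_i=\ell_i(1-m_i^{-2})/6,$$
and the missing $c$ at each end is $\Delta/2$. Gaussian elimination gives
$$r_0=\frac\Delta2,\qquad r_{i+1}=c_i-\frac{b_i^2}{c_i+r_i},\qquad w_i=\frac{c_i+r_i}{b_i},\qquad(S^{-1})_{ik}=-\frac{(S^{-1})_{i+1,k}}{w_i}\quad(i<k).$$
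As $m_i\to\infty$, these become the relations $r_{i+1}=\Phi_i(r_i)$ and $w_i=2+6r_i/\ell_i$ of section 4.

Let the two design points in the theorem lie in the spans $i$ and $k$, where $i<k$ with probability tending to one. Apply the last relation, and its mirror image, to the four relevant entries of $S^{-1}$. The derivative is
$$\pm\,\Delta\,zz'\,(S^{-1})_{kk}\prod_{j=i+1}^{k-1}w_j^{-1}.\tag{5.2}$$
Here $z=\zeta(t_{\lfloor nx\rfloor})/w_i$, and $z'$ is the corresponding quantity at $t_{\lfloor nx'\rfloor}$ for the reflected data. The entry $(S^{-1})_{kk}$ lies between $n^{-C}$ and $n^C$.

*Step 4: the limit.* Shift the origin to a point $s_n$ with $\epsilon s_n\to u\in(0,1)$, and subtract a cubic. Then $Y$ converges on compacta to $V+f''(u)t^4/24$. By Step 1 the functions $H$ and $\theta$ are relatively compact, and every limit of $H$ is the invelope for this drift. As in Lemma 7, with Step 2 in place of (3.8), the knots converge in probability. By (4.1), so do the $w_j$. With (4.3) this gives $\log|zz'|=O_p(1)$.

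Define $\Lambda$ from the discrete $w_j$, omitting the terms with $m_j=1$. By Step 2, with probability tending to one no term between $x/\epsilon$ and $x'/\epsilon$ is omitted. For $m_j\ge2$ we have $2\le w_j\le4(1+\ell_{j-1}/\ell_j)$, so the proof of Lemma 5(i) applies.

Thus the conclusion of Lemma 7 holds for the discrete problem, and so does its consequence (5.1). By (5.2), the logarithm of the modulus of the derivative is $-\Lambda(x/\epsilon,x'/\epsilon)+O_p(\log n)$. The theorem follows. □

## 6. Concluding remarks and open problems

We have identified one constant that determines how far the influence of the data reaches in convex least squares estimation. Several questions remain.

1. We have no closed form for $\gamma$. Formula (1.4) expresses it through the law of the points of touch, and the contraction (4.1) makes it accessible to simulation.

2. The lower bounds in Theorem 1 are proved along the integers. The influence of each boundary oscillates in sign, and we do not know whether the limit exists along all real $c$.

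3. Propositions 1 and 2 tie the logarithm of the error to the additive functional $\Lambda$. We expect fluctuations of order $\sqrt c$ around $-\gamma c$, but have not proved this.

4. Theorem 4 concerns infinitesimal changes of one observation, and its proof uses normal errors. We expect the same constant for other smooth error laws and for the log-concave maximum likelihood estimator.

5. The factor two in Theorem 1(iii) comes from the roughness of $W$ at a point of touch. If a derivative of order higher than one is required to be monotone, the integrated process is twice differentiable. We then expect the knots to move at first order and the factor two to disappear.

## 7. Appendix: scaling relations

Put $\lambda=(\alpha/24)^{2/5}$. By Brownian scaling, $\lambda^{3/2}\{V(s/\lambda)+\alpha(s/\lambda)^4/24\}$ has the law of $V(s)+s^4$; compare section 5 of GJW. So $\lambda T^\alpha$ has the law of the canonical $T$. The recursion (1.3) involves only ratios of lengths. Hence

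$$E\Lambda^\alpha(0,1)=\gamma(\alpha/24)^{2/5}.\tag{7.1}$$

Let $f_2$ be a second antiderivative of $f$, and put $\epsilon=\sigma^{2/5}$. As processes in $s$,

$$\epsilon^{-4}\{\sigma V(\epsilon s)+f_2(\epsilon s)\}\overset{\mathcal D}{=}V(s)+g(s),\qquad g(s)=\epsilon^{-4}f_2(\epsilon s),\quad g^{(4)}(s)=f''(\epsilon s).\tag{7.2}$$

This transformation maps local invelopes to local invelopes and multiplies their second derivatives by $\epsilon^{-2}$.
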